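# Placement of Virtual Inertia for the Worst-Case Frequency Nadir: A Convex Program with an Order-Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protection relays act on the largest frequency deviation at their bus. Virtual inertia is nevertheless usually placed by minimizing an $\mathcal H_2$ norm, because the peak deviation, or nadir, is a non-smooth and non-convex function of the allocation. We determine how well the worst-case nodal nadir itself can be optimized. For every lossless network with heterogeneous, strictly passive bus dynamics, we construct a convex upper bound that exceeds the nadir by a factor of at most $\frac54+\frac2\pi\operatorname{arsinh}Q$. Here $Q$ is the ratio of the fastest oscillation rate to the slowest damping rate. The size and topology of the grid do not otherwise enter. A semidefinite program therefore places inertia within this factor of the global optimum. Conversely, for every sufficiently large fixed $Q$, achieving a factor $c\ln Q$ is NP-hard, where $c>0$ is an absolute constant. For the swing equations, our bound is the robust $\mathcal H_2$ cost of primary control with white noise replaced by $1/f$ noise. The white-noise design can miss the optimal nadir of an $n$-bus grid by a factor of order $\sqrt n$.

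## I. Introduction

Converter-interfaced generation brings little rotating mass to the grid, and the missing inertia can be emulated at buses of the operator's choice. Poolla, Bolognani, and Dörfler [1] asked which buses these should be. They minimized an $\mathcal H_2$ norm, reduced two special cases to convex problems, and gave a gradient method for local optima. To account for rare faults at unknown locations, they also posed a min-max version. The $\mathcal H_2$ norm, however, only stands in for the peak frequency deviation that triggers protection. In [1] the peak is examined by simulation, and richer models and specifications are left open.

Peak deviations are optimized directly in [2]–[4]. In particular, Borsche and Dörfler [3] minimize the largest overshoot over pairs of faulted and monitored buses, using sequential linear programming to reach a local optimum. Paganini and Mallada [5] compute the nadir in closed form, but for the center-of-inertia frequency and for machines that are scaled copies of one another. Other work extends the $\mathcal H_2$ approach to detailed converter models [6], treats weak heterogeneity by perturbation [7], or assesses security through a nodal inertia index [8]. We know of no placement method with a global guarantee for the nodal nadir of a heterogeneous network, and of no hardness result for this problem.

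This paper provides both, and they match up to a constant factor. We introduce a *surge impedance* matrix whose diagonal bounds the nadir from above and, up to a logarithmic factor, from below (Theorem 2). This diagonal is convex in the inertia, which gives a polynomial-time placement algorithm (Theorem 5). It is also supermodular, which gives a guarantee for placing a limited number of units (Theorem 6). No polynomial-time algorithm improves the order of the logarithmic factor unless P = NP (Theorem 7). We also identify what the robust primary control cost of [1] measures: it is half the worst rate of change of frequency (RoCoF), and it governs the nadir once the noise spectrum is changed (Corollary 3).

The main tool is a change of the Laplace variable. It turns the response of any such network into a positive superposition of identically damped oscillators, and so replaces the proportionality assumption of [5]. Bounding transients through integral representations is a classical idea in circuit theory [9]. The convexity argument is the one known for effective resistances [10], and the greedy analysis follows [11], [12].

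Section II describes the model and proves the superposition formula. Section III contains the bounds, the algorithms, and the hardness result. Section IV compares designs on an example, and Section V concludes.

*Notation.* We write $\mathrm i$ for the imaginary unit, $e_j$ for the $j$-th basis vector, $\mathbb 1$ for the vector of ones, and $\|z\|_X^2=z^*Xz$. The semidefinite order is $\preceq$, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm.

## II. Problem Formulation

### A. System model

We use a linearized, lossless, network-reduced model with $n$ buses. The angles $\theta$, frequencies $\omega$, and power disturbances $p$ satisfy

$$K(s)\theta=p,\qquad \omega=s\theta,\qquad K(s)=Ms^2+sG(s)+L. \tag{1}$$

Here $M=\operatorname{diag}\{m_i\}\succ0$ is the inertia matrix. The matrix $L$ is the susceptance Laplacian, plus a nonnegative diagonal if some buses are tied to an infinite bus. The entries of $G(s)=\operatorname{diag}\{g_i(s)\}$ are real, proper, stable rational functions describing damping and primary control. The swing model of [1] has $G(s)=D=\operatorname{diag}\{d_i\}\succ0$.

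**Assumption 1 (Damping rate).** There is a $\gamma>0$ such that each $k_i(s)=m_is^2+sg_i(s)$ has no poles and has positive imaginary part in the quadrant $\{\operatorname{Re}s>-\gamma/2,\ \operatorname{Im}s>0\}$.

The assumption involves one bus at a time. It covers the following cases, in which $s=\sigma+\mathrm ix$ with $x>0$.

(a) *Swing dynamics with turbines.* Let $g_i(s)=d_i+r_i/(1+\tau_is)$ with $d_i,\tau_i>0$ and $r_i\ge0$. Then
$$\operatorname{Im}k_i(s)=x\left(2m_i\sigma+d_i+r_i/|1+\tau_is|^2\right),$$
so any $\gamma\le\min_i d_i/m_i$ is valid.

(b) *Strictly passive control of any order.* Let $\operatorname{Re}g_i\ge d_i>0$ on the imaginary axis. For $\sigma>0$, positive realness gives $|\arg g_i(s)|\le\arg s$ [13], hence $\operatorname{Im}k_i(s)>0$. Let $B_i$ bound $|g_i'|$ on a closed pole-free strip to the left of the imaginary axis. In that strip, for $-\gamma/2<\sigma\le0$, we have $\operatorname{Im}k_i(s)\ge x\,(d_i-\gamma m_i-\gamma B_i)$. Thus every sufficiently small $\gamma$ is valid.

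We also fix a rate $\Omega$ and define the *quality factor* $Q$ by

$$\Omega\ \ge\ \max_i\Big\{2\sqrt{L_{ii}/m_i}+\|g_i\|_\infty/m_i\Big\},\qquad Q=\Omega/\gamma. \tag{2}$$

### B. Nadir performance metric

Let $U_{ij}(t)$ be the frequency at bus $i$ after a unit step in power at bus $j$. The matrix $U(t)$ is symmetric and has Laplace transform $K(s)^{-1}$. Let $\mathcal J$ be a set of critical buses, at which faults may occur and frequency is monitored. The *worst-case nadir* is

$$\mathcal N=\max_{i,j\in\mathcal J}\ \sup_{t\ge0}|U_{ij}(t)|. \tag{3}$$

This is the overshoot criterion of [3] with a common set of faulted and monitored buses. By superposition, it also bounds the response to any sequence of steps and ramps on $\mathcal J$ of total variation one. Taking $\mathcal J$ to be all buses gives the fault model of the min-max problem in [1].

Let $h_\nu$ be the response of a single oscillator with stiffness $\nu\ge0$:

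$$\ddot h_\nu+\gamma\dot h_\nu+\nu h_\nu=0,\qquad h_\nu(0)=0,\quad \dot h_\nu(0)=1 .$$

Since $\dot h_\nu^2+\nu h_\nu^2$ is nonincreasing, $|\dot h_\nu|\le1$. The system (1) does not in general decouple into such oscillators, but its response is still a positive mixture of theirs.

**Lemma 1 (Modal representation without proportionality).** *Under Assumption 1, there is a measure $\rho$ on $[0,\infty)$, with real positive semidefinite matrix values and total mass $M^{-1}$, such that for $s>0$ and $t\ge0$*

$$K(s)^{-1}=\int\frac{\rho(d\nu)}{s^2+\gamma s+\nu},\qquad U(t)=\int h_\nu(t)\,\rho(d\nu). \tag{4}$$

*Proof.* The map $s\mapsto\lambda=s^2+\gamma s$ sends $\{\operatorname{Re}s>-\gamma/2\}\setminus(-\gamma/2,0]$ biholomorphically onto $\mathbb C\setminus(-\infty,0]$. It sends the quadrant of Assumption 1 onto the upper half-plane, and $(0,\infty)$ onto itself. Define $F(\lambda)=K(s)^{-1}$.

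In the quadrant, $\operatorname{Im}K=\operatorname{diag}\{\operatorname{Im}k_i\}\succ0$, so $K$ is invertible. For real $z$ and $w=K^{-1}z$,
$$\operatorname{Im}(z^{\mathsf T}Fz)=-w^*(\operatorname{Im}K)w\le0.$$
On the positive axis, Assumption 1 implies $k_i'\ge0$. As $k_i$ is a nonconstant rational function with $k_i(0)=0$, we get $K(s)\succ0$ for $s>0$. By conjugate symmetry, $F$ is holomorphic on $\mathbb C\setminus(-\infty,0]$.

We now use the characterization of Stieltjes functions [14, Ch. 7]. Suppose a function is holomorphic on $\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. Then it equals $a+\int_{[0,\infty)}(\lambda+\nu)^{-1}\mu(d\nu)$ for a unique $a\ge0$ and a unique positive measure $\mu$.

Apply this to each $z^{\mathsf T}Fz$. Since $\lambda F(\lambda)\to M^{-1}$ as $\lambda\to+\infty$, we have $a=0$ and total mass $z^{\mathsf T}M^{-1}z$. Polarization and uniqueness give $\rho$ and the first identity. The second follows because both sides are continuous and have the same Laplace transform. ∎

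## III. Nadir-Optimal Inertia Allocation

With the budget and capacity constraints of [1], our problem is

$$\underset{m}{\text{minimize}}\ \ \mathcal N(m)\qquad\text{subject to}\quad \mathbb 1^{\mathsf T}m\le m_{\rm bdg},\quad 0<\underline m_i\le m_i\le\overline m_i. \tag{5}$$

Let $\mathcal N^*$ be its optimal value. We fix $\gamma$ and $\Omega$ to be valid on the whole feasible set. In case (a), one may take $\gamma=\min_i d_i/\overline m_i$ and evaluate (2) at $\underline m$.

### A. Two-sided performance bounds

For $y\ge0$, let $s(y)$ be the positive root of $s^2+\gamma s=\gamma^2+y^2$. Define the *surge impedance* $\Xi$ and the cost $\Phi$ by

$$\Xi=\frac2\pi\int_0^\infty K(s(y))^{-1}dy=\int\frac{\rho(d\nu)}{\sqrt{\nu+\gamma^2}},\qquad \Phi=\max_{j\in\mathcal J}\Xi_{jj}. \tag{6}$$

The two integrals agree by (4). The first requires only inverses of real positive definite matrices, so $\rho$ never has to be computed.

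**Theorem 2 (Nadir bounds).** *Let Assumption 1 hold, and set*

$$\kappa=\frac54+\frac2\pi\operatorname{arsinh}Q .$$

*Then, for all buses $i,j$,*

$$\sup_t|U_{ij}(t)|\le\sqrt{\Xi_{ii}\Xi_{jj}},\qquad \Xi_{jj}\le\kappa\,\sup_tU_{jj}(t). \tag{7}$$

*Consequently,*

$$\mathcal N\le\Phi\le\kappa\,\mathcal N . \tag{8}$$

*Moreover, the worst-case RoCoF is $\max_{i,j\in\mathcal J}\sup_t|\dot U_{ij}(t)|=\max_{j\in\mathcal J}1/m_j$.*

*Proof.* The function $(\dot h_\nu+\gamma h_\nu)^2+\nu h_\nu^2$ equals $1$ at $t=0$ and has derivative $-2\gamma\nu h_\nu^2\le0$. For $\nu>0$, the maximum of $|h_\nu|$ is attained at a time where $\dot h_\nu=0$. Therefore
$$|h_\nu(t)|\le(\nu+\gamma^2)^{-1/2}.$$
This also holds for $h_0(t)=(1-e^{-\gamma t})/\gamma$. By (4) and (6), $-\Xi\preceq U(t)\preceq\Xi$. Thus $\Xi^{-1/2}U(t)\Xi^{-1/2}$ is a contraction, which proves the first part of (7).

In the same way, $|\dot h_\nu|\le1$ gives $|\dot U_{ij}|\le(m_im_j)^{-1/2}$. Since $\dot U(0)=M^{-1}$, the RoCoF formula follows.

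For the second part of (7), put $u_j=\sup_tU_{jj}(t)$. The Laplace transform gives

$$[K(s)^{-1}]_{jj}\le u_j/s\qquad(s>0). \tag{9}$$

Since $[K^{-1}]_{jj}\ge1/K_{jj}$, it follows that $u_j\ge(m_js+g_j(s)+L_{jj}/s)^{-1}$. Optimizing over $s$ and using (2) yields

$$1/m_j\le\Omega u_j. \tag{10}$$

We split the first integral in (6) at $y=\Omega$, and write $\lambda=\gamma^2+y^2$. By (4) and (10), the $(j,j)$ entry of the integrand is at most $1/(m_j\lambda)\le\Omega u_j/y^2$. Its integral over $y\ge\Omega$ is thus at most $u_j$. For $y\le\Omega$ we use (9) together with

$$\frac1{s(y)}=\frac{\gamma/2+\sqrt{\lambda+\gamma^2/4}}{\lambda}\le\frac{\gamma}{2\lambda}+\frac1{\lambda^{1/2}}+\frac{\gamma^2}{8\lambda^{3/2}} .$$

Over $[0,\Omega]$, these three terms integrate to at most $\pi/4$, $\operatorname{arsinh}Q$, and $1/8$. Hence
$$\Xi_{jj}\le\Big(\frac12+\frac9{4\pi}+\frac2\pi\operatorname{arsinh}Q\Big)u_j\le\kappa u_j. \qquad ∎$$

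The factor $\kappa$ is below $3.2$ for $Q=10$ and below $4.7$ for $Q=100$, for any number of buses.

### B. Special cases and sharpness

We first relate $\Xi$ to the $\mathcal H_2$ approach. Consider the swing model, and put $Z(s)=sK(s)^{-1}$. Under noise of spectral density $\Pi$ at bus $j$, the primary control effort $\mathbb E[\omega^{\mathsf T}D\omega]$ is

$$\mathcal E_j(\Pi)=\frac1{2\pi}\int_{-\infty}^\infty\|Z(\mathrm ix)e_j\|_D^2\,\Pi(x)\,dx .$$

For white noise, [1] shows that $\mathcal E_j(1)=1/(2m_j)$. By Theorem 2, the robust version of this cost is half the worst RoCoF. Colored noise was studied in [15], [16]. One particular spectrum captures the nadir.

**Corollary 3 (The nadir as an $\mathcal H_2$ cost).** *Let $\Pi(x)=\frac4\pi\int_0^\infty(s(y)^2+x^2)^{-1}dy$, so that $\Pi(x)\sim2/|x|$ as $|x|/\gamma\to\infty$. For the swing model, $\mathcal E_j(\Pi)=\Xi_{jj}$. Hence $\mathcal N\le\max_{j\in\mathcal J}\mathcal E_j(\Pi)\le\kappa\mathcal N$.*

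*Proof.* The Hermitian part of $Z^{-1}$ equals $D$ on the imaginary axis and dominates $D$ in the right half-plane. So $Z$ is bounded there, and $\|Z(\mathrm ix)e_j\|_D^2=\operatorname{Re}Z_{jj}(\mathrm ix)$. For $s>0$, Poisson's formula gives
$$\frac1{2\pi}\int_{-\infty}^\infty\frac{2\operatorname{Re}Z_{jj}(\mathrm ix)}{s^2+x^2}\,dx=\frac{Z_{jj}(s)}s=[K(s)^{-1}]_{jj}.$$
Set $s=s(y)$ and integrate against $\frac2\pi dy$. ∎

For proportional damping $D=\gamma M$, formula (6) becomes
$$\Xi=M^{-1/2}\big(M^{-1/2}LM^{-1/2}+\gamma^2I\big)^{-1/2}M^{-1/2}.$$
Suppose also that $L\succ0$ and that the undamped natural frequencies are rationally independent. By Kronecker's theorem, all undamped modes come arbitrarily close to peaking simultaneously. Thus $\mathcal N/\Phi\to1$ as $\gamma\to0$, and the left inequality in (8) is sharp.

For the right inequality, and later for hardness, we use classical ladder synthesis.

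**Lemma 4 (Paths with prescribed modes).** *Let $x_1,\dots,x_N>0$ be distinct, and let $w_1,\dots,w_N>0$. There is a path of $N$ buses, whose first bus is tied to an infinite bus with susceptance $b_0=(\sum_aw_a/x_a^2)^{-1}$, such that*
$$[(Ms^2+L)^{-1}]_{11}=\sum_a\frac{w_a}{s^2+x_a^2}.$$
*Its parameters are rational if the $w_a$ and $x_a^2$ are.*

*Proof.* Call the sum $f(s)$. As a function of $s^2$, its poles and zeros interlace. Partial fractions therefore give
$$\frac{1/f(s)-b_0}{s}=\frac s{\sum_aw_a}+\sum_{a=1}^{N-1}\frac{A_as}{s^2+B_a},\qquad A_a,B_a>0.$$
By Cauer's theorem [13], such a reactance function has a continued fraction $m_1s+1/(s/b_1+1/(m_2s+\cdots))$, ending in $m_Ns$, with positive coefficients. These are the inertias and line susceptances. They are obtained by polynomial division, which preserves rationality. ∎

Apply the lemma with one mode for each odd $a\le N$, choosing $x_a^2=a^2+\frac14$ and $w_a=1-a/(N+1)$. Take $D=M$, $\gamma=1$, and $\mathcal J=\{1\}$. Since $L_{ii}/m_i\le\max_a x_a^2$, the value $Q=2N+3$ is valid. We obtain
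$$U_{11}(t)=e^{-t/2}\sum_aw_a\frac{\sin at}{a},\qquad \Xi_{11}=\sum_a\frac{w_a}{\sqrt{a^2+5/4}}=\tfrac12\ln N+O(1).$$
The first sum is a Fejér mean of a square wave of amplitude $\pi/4$, so $\mathcal N\le\pi/4$. Hence $\Phi/\mathcal N\ge\frac2\pi\ln Q-O(1)$. The factor $\kappa$ in (8) is therefore optimal up to an additive constant.

### C. A convex method for the general case

**Theorem 5 (Global guarantee).** *Under Assumption 1, $\Phi$ is convex and nonincreasing in $m$. Every minimizer $\hat m$ of $\Phi$ over the feasible set of (5) satisfies*
$$\mathcal N(\hat m)\le\Phi(\hat m)\le\kappa\,\mathcal N^* .$$
*Given rational data, including $\gamma$, $\Omega$, and $\delta\in(0,1)$, an allocation with $\mathcal N\le(1+\delta)\kappa\mathcal N^*$ can be computed in time polynomial in the input size and $1/\delta$.*

*Proof.* For $s>0$,
$$[K(s)^{-1}]_{jj}=\max_z\{2z_j-z^{\mathsf T}K(s)z\}.$$
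This is a maximum of affine nonincreasing functions of $m$, which proves the first claim. For every feasible $m$, (8) gives $\mathcal N(\hat m)\le\Phi(\hat m)\le\Phi(m)\le\kappa\mathcal N(m)$.

It remains to discretize (6). Put $f(y)=[K(s(y))^{-1}]_{jj}$. By (4), $f$ is decreasing, while $(\gamma^2+y^2)f(y)$ is nondecreasing and at most $1/m_j$. Take $y_0=0$ and $y_a=\delta\gamma(1+\delta)^{a-1}$, stopping at the first $y_R\ge\Omega/\delta$. Then $R=O(\delta^{-1}\ln((2+Q)/\delta))$.

On each cell $[y_{a-1},y_a]$, the function $f$ varies by a factor of at most $(1+\delta)^2$. By (10) and (7), its integral beyond $y_R$ is at most $\delta/(m_j\Omega)\le\delta\,\Xi_{jj}$. Choose rational points $s_a\in[s(y_{a-1}),s(y_a)]$. The resulting Riemann sum equals $\frac\pi2\Xi_{jj}(1+O(\delta))$, uniformly in $m$.

By the Schur complement, minimizing the largest of these sums is the semidefinite program

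$$\begin{aligned}\underset{m,\ \phi,\ \zeta}{\text{minimize}}\quad&\phi\\ \text{subject to}\quad&\sum_{a=1}^R(y_a-y_{a-1})\zeta_{ja}\le\phi,\qquad\begin{bmatrix}K(s_a)&e_j\\ e_j^{\mathsf T}&\zeta_{ja}\end{bmatrix}\succeq0\end{aligned}$$

for $j\in\mathcal J$ and $1\le a\le R$, together with the constraints of (5). As a function of $m$, the objective is convex on a rational polytope, with exactly computable values and subgradients. Also $\Phi\ge1/(\Omega\overline m_j)$ for $j\in\mathcal J$. The ellipsoid method therefore reaches relative accuracy $\delta$ in polynomial time. Rescaling $\delta$ completes the proof. ∎

The guarantee extends, with the same proof, to any parameters that enter $K$ affinely over a polytope on which $\gamma$ and $\Omega$ are valid. Inertia, damping, turbine gains, and line reinforcements can thus be designed jointly.

It was observed in [1] that extra inertia can degrade performance. For the nadir this effect is limited: if $m'\ge m$ are feasible, then $\mathcal N(m')\le\Phi(m')\le\Phi(m)\le\kappa\mathcal N(m)$.

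### D. The planning problem: A limited number of units

Suppose that installing a unit at bus $i$ raises $m_i$ from $\underline m_i$ to $\overline m_i$, and that $\gamma,\Omega$ are valid on this whole box. For a set $\mathcal S$ of equipped buses and a target $\eta>0$, define the shortfall
$$W(\mathcal S)=\sum_{j\in\mathcal J}\max\{\Xi_{jj}(\mathcal S)-\kappa\eta,\,0\}.$$
The greedy algorithm starts from $\mathcal S=\emptyset$ and adds the bus that reduces $W$ most, until $W\le\delta\eta$.

**Theorem 6 (Sparse allocation).** *Suppose that some $k$ units achieve $\mathcal N\le\eta$, and that $W(\emptyset)>\delta\eta$. Then the greedy algorithm achieves $\mathcal N\le(\kappa+\delta)\eta$ with at most $\lceil k\ln(W(\emptyset)/(\delta\eta))\rceil$ units.*

*Proof.* For $s>0$, the matrix $K(s)$ is positive definite with nonpositive off-diagonal entries. Hence $X=K(s)^{-1}$ is entrywise nonnegative, and
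$$\frac{\partial^2X_{jj}}{\partial m_a\partial m_b}=2s^4X_{ja}X_{ab}X_{bj}\ge0.$$
So $\Xi_{jj}(\mathcal S)$ is nonincreasing and supermodular. Truncation from below and summation preserve this pair of properties.

By (8), $W$ vanishes on the given set of $k$ units. Adding one of them to any $\mathcal S$ therefore lowers $W$ by at least $W(\mathcal S)/k$. Each greedy step multiplies $W$ by at most $1-1/k$. At termination, $\mathcal N\le\Phi\le\kappa\eta+W\le(\kappa+\delta)\eta$. ∎

### E. The complexity of the problem: The logarithm is necessary

Section III-B shows that (8) is sharp. The next result rules out an improvement in order by any efficient method.

**Theorem 7 (Matching hardness).** *There are absolute constants $c_0,Q_0>0$ such that, for every fixed $Q\ge Q_0$, it is NP-hard to approximate (5) within a factor $c_0\ln Q$ on instances with quality factor at most $Q$. This holds for the swing model on a connected network, with no infinite bus and no budget constraint. The set $\mathcal J$ is part of the input.*

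A path with equally spaced natural frequencies, as in the dispersion-free chains of [17], can have a bounded sawtooth as its step response. If it is slightly detuned, its $N$ modes eventually align and produce a peak of height about $\ln N$. We arrange for a light neighboring bus to drain the energy before this happens, while a heavy one does not.

*Construction.* We reduce from satisfiability of formulas with three distinct variables per clause and at most four occurrences of each variable, which is NP-complete [18]. Each clause shares variables with at most nine others. Greedily choose colors $\chi(c)\in\{0,\dots,9\}$ so that clauses sharing a variable have different colors.

Let $N$ be a large integer and $\varepsilon=N^{-\alpha}$. We write $\tilde O(z)$ for a quantity bounded by $N^Cz$, where $C$ is absolute. In particular, $C$ does not depend on the formula, on the allocation, or on $\alpha$ once $\alpha$ is large. We fix $\alpha$ as a sufficiently large integer, so that the $\tilde O(\varepsilon^{1/2})$ errors below are at most $1$. Put

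$$\gamma=\varepsilon^3,\qquad H=\frac1{N^2\varepsilon},\qquad P=\frac{N^2}{\varepsilon^2},\qquad \beta_c=1+\frac{\chi(c)}{40N},\qquad x_{ca}=\beta_c\Big(a+\frac1{4P}\Big)$$

for $a=1,\dots,N$. Then $x_{ca}\in[a,a+\frac12]$. If $c'$ equals $c$ or shares a variable with it, and $(c',a')\ne(c,a)$, then

$$|x_{c'a'}-x_{ca}|\ge1/(40N). \tag{11}$$

We first use an infinite bus, and remove it at the end. The network has three parts.

- Each literal $\ell$ has a bus with damping $1/N$, a tie of susceptance $\varepsilon$ to the infinite bus, and inertia $m_\ell\in[\varepsilon,1/\varepsilon]$. These inertias are the only decision variables.
- Each variable $v$ has a bus with inertia $H$ and damping $\gamma H$. It is joined to its two literal buses by lines of susceptance $1/H$.
- Each clause $c$ has the path of Lemma 4 with frequencies $x_{ca}$, weights $1$, and damping $d_i=\gamma m_i$. Its first bus is called port $c$. Its tie $b_0\ge6/\pi^2$ is reduced by $3\varepsilon$, and the port is joined to its three literal buses by lines of susceptance $\varepsilon$.

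The set $\mathcal J$ consists of the ports and the variable buses. For every allocation, $D\succeq\gamma M$, and $\Omega=1/\varepsilon$ satisfies (2). Thus the quality factor is $N^{4\alpha}$. For fixed $N$, the instance has linear size.

In mass-normalized modal coordinates, path $c$ obeys

$$\ddot q_{ca}+\gamma\dot q_{ca}+x_{ca}^2q_{ca}=p_c+\varepsilon\sum_{\ell\in c}\theta_\ell,\qquad\theta_c=\sum_aq_{ca}. \tag{12}$$

Call a literal *light* if $m_\ell=\varepsilon$, and *heavy* if $m_\ell\ge H$.

**Lemma 8 (Response of a clause).** *Suppose that $n_c$ literals of clause $c$ are light and its other literals are heavy. Put $\sigma_a=n_cN\varepsilon^2/(2x_{ca}^2)$. Then, for all $j\in\mathcal J$ and $t\ge0$,*

$$U_{jc}(t)=\delta_{jc}\sum_{a=1}^Ne^{-\sigma_at}\frac{\sin x_{ca}t}{x_{ca}}+\tilde O\Big(\varepsilon^{1/2}+\varepsilon^{5/2}\int_0^te^{-\sigma_N\tau}d\tau\Big), \tag{13}$$

*where $\delta_{jc}$ is the Kronecker symbol.*

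*Proof.* We build approximate modes and bound the error by its energy. We use the coordinates $(q_{c'a'},\theta_\ell,\theta_v)$, in which each mode has unit mass and $L$ has norm $\tilde O(1)$.

*Approximate modes.* Fix $a$, and put $x=x_{ca}$ and $\mu_a=\mathrm ix-\sigma_a$. Let $n_{c'}$ be the number of light literals common to $c$ and $c'$. Define a vector $z_a$ by $q_{ca}=1$ and
$$q_{c'a'}=\frac{n_{c'}N\varepsilon^2}{\mathrm ix\,(x_{c'a'}^2-x^2)}\qquad\text{if }(c',a')\ne(c,a)\text{ and }n_{c'}>0.$$
These entries are $\tilde O(\varepsilon^2)$ by (11). Set all other modal entries and all $\theta_v$ to zero. At the literal buses, set
$$\theta_\ell=\frac{\varepsilon\sum_{c'\ni\ell}\theta_{c'}}{K_{\ell\ell}(\mu_a)},\qquad K_{\ell\ell}(\mu_a)=\mu_a\Big(m_\ell\mu_a+\frac1N\Big)+\tilde O(\varepsilon).$$

Since $|\mu_a|\ge1$ and $0<\arg\mu_a\le2\pi/3$, we have $|m_\ell\mu_a+1/N|\ge(m_\ell+1/N)/2$. Hence

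$$|K_{\ell\ell}(\mu_a)|\ge(m_\ell+1/N)/3 . \tag{14}$$

For a light literal of $c$, the definition gives $\theta_\ell=N\varepsilon/(\mathrm ix)+\tilde O(\varepsilon^2)$. For every other literal, (14) gives $\theta_\ell=\tilde O(\varepsilon^2)$. At most 30 literal entries are nonzero.

*Residual.* By construction, $K(\mu_a)z_a$ vanishes at the literal buses. At a mode $(c',a')$, the two sides of the homogeneous equation (12) are
$$(\mu_a^2+\gamma\mu_a+x_{c'a'}^2)\,q_{c'a'}\qquad\text{and}\qquad\varepsilon\sum_{\ell\in c'}\theta_\ell .$$
Both equal $n_{c'}N\varepsilon^2/(\mathrm ix)+\tilde O(\varepsilon^3)$. For $(c',a')=(c,a)$, this is due to the choice of $\sigma_a$. At a variable bus, the residual is $\tilde O(\varepsilon/H)=\tilde O(\varepsilon^2)$, and its weight in $\|\cdot\|_{M^{-1}}$ is $H^{-1/2}=\tilde O(\varepsilon^{1/2})$. Only $O(N)$ entries are nonzero, so

$$\|K(\mu_a)z_a\|_{M^{-1}}=\tilde O(\varepsilon^{5/2}). \tag{15}$$

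*Energy estimate.* Let $e_c$ denote the unit force at port $c$, and let $\theta(t)$ be the exact step response. Define
$$\tilde\theta(t)=L^{-1}e_c-\sum_ax_{ca}^{-2}\operatorname{Re}(z_ae^{\mu_at}),\qquad\Delta=\theta-\tilde\theta,\qquad E^2=\|\dot\Delta\|_M^2+\|\Delta\|_L^2 .$$
The error obeys $M\ddot\Delta+D\dot\Delta+L\Delta=r$, where $\|r(t)\|_{M^{-1}}=\tilde O(\varepsilon^{5/2}e^{-\sigma_Nt})$ by (15). Since $D\succeq0$,
$$E(t)\le E(0)+\int_0^t\|r(\tau)\|_{M^{-1}}d\tau.$$

To bound $E(0)$, let $\varphi_a$ be the unit vector with $q_{ca}=1$. By (14), $z_a-\varphi_a$ is $\tilde O(\varepsilon)$ in both $\|\cdot\|_M$ and $\|\cdot\|_L$. As $\operatorname{Re}(\mu_a\varphi_a)=-\sigma_a\varphi_a$, we get $\|\dot\Delta(0)\|_M=\tilde O(\varepsilon)$.

The vector $\theta^0=\sum_ax_{ca}^{-2}\varphi_a$ satisfies $L\theta^0=e_c-\varepsilon\theta^0_c\sum_{\ell\in c}e_\ell$, with $0<\theta^0_c\le2$. The ties give $[L^{-1}]_{\ell\ell}\le1/\varepsilon$, so $\|L^{-1}e_c-\theta^0\|_L\le6\sqrt\varepsilon$. Thus $E(0)=\tilde O(\varepsilon^{1/2})$.

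Finally, for $j\in\mathcal J$ we have $|\dot\Delta_j|\le\sqrt N E$, and $\dot{\tilde\theta}_j$ equals the main term of (13) up to $\tilde O(\varepsilon^2)$. ∎

*Proof of Theorem 7.* There are three steps.

*Step 1: A satisfying assignment gives $\mathcal N\le6$.* Give true literals inertia $\varepsilon$ and false literals inertia $1/\varepsilon$. Every clause then has $n_c\ge1$, so $\sigma_N\ge\varepsilon^2/(4N)$. The error in (13) is $\tilde O(\varepsilon^{1/2})\le1$ for all $t$.

Replacing $\sin x_{ca}t$ by $\sin\beta_cat$ changes term $a$ of (13) by at most
$$\frac{te^{-\sigma_Nt}}{4Pa}\le\frac1{4P\sigma_Na}\le\frac1{aN},$$
and so changes the sum by at most $1$. The new sum is
$$\sum_a\Big(\frac a{x_{ca}}e^{-\sigma_at}\Big)\frac{\sin\beta_cat}a .$$
The factors in parentheses lie in $[0,1]$ and increase with $a$. All partial sums of $\sum_a\sin(a\vartheta)/a$ have modulus below $2$. Abel summation therefore bounds the new sum by $4$. Hence $|U_{cj}|=|U_{jc}|\le6$ for every port $c$ and every $j\in\mathcal J$.

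Now let $v$ be a variable bus with false literal $\ell$. Since $K(s(y))\succeq y^2M+L$,
$$z^{\mathsf T}K(s(y))z\ge y^2Hz_v^2+H^{-1}(z_v-z_\ell)^2+(y^2/\varepsilon+\varepsilon)z_\ell^2 .$$
The series and parallel rules for resistances give
$$[K(s(y))^{-1}]_{vv}\le\frac1{y^2H+1/H}+\frac1{y^2/\varepsilon+\varepsilon}.$$
Integrating yields $\Xi_{vv}\le2$. By (7), $|U_{vv'}|\le2$ for all variable buses $v,v'$. Thus $\mathcal N\le6$.

*Step 2: An allocation with $\mathcal N<\ln N-2$ gives a satisfying assignment.* Suppose that neither literal of $v$ is heavy. Let $z$ be the indicator of $v$ and its two literal buses. At $s=N\varepsilon$,
$$\frac{z^{\mathsf T}K(s)z}s\le3Hs+\gamma H+\frac2N+\frac{6\varepsilon}s\le\frac{12}N .$$
Since $[K^{-1}]_{vv}\ge1/(z^{\mathsf T}Kz)$, inequality (9) gives $\mathcal N\ge N/12>\ln N-2$, a contradiction.

So each variable has a heavy literal. Choose one and declare it false. If a clause $c$ were violated, its three literals would be heavy and all $\sigma_a$ would vanish. At $t=2\pi P/\beta_c=\tilde O(\varepsilon^{-2})$, every sine in (13) equals $1$ and the error is at most $1$. Then
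$$\mathcal N\ge\sum_{a=1}^N\frac1{a+1}-1\ge\ln N-2,$$
again a contradiction.

*Step 3: Removing the infinite bus.* Replace it by an ordinary bus $0\notin\mathcal J$ with $m_0=d_0=C_Nn$, where $C_N$ is large and depends only on $N$. The network is now connected, and $\gamma$ and $\Omega$ remain valid.

Let $L_g$ be the former matrix $L$, in bus coordinates. It dominates a block diagonal matrix built from finitely many types of positive definite blocks, so $\|L_g^{-1}\|=O_N(1)$. Put $\omega_\infty=1/\sum_{i\ge0}d_i\le1/m_0$. In the proof of Lemma 8, replace $\tilde\theta$ by
$$\tilde\theta+\omega_\infty t\,\mathbb 1-\omega_\infty L_g^{-1}(d_1,\dots,d_n)^{\mathsf T},$$
where the first and last terms are extended by zero at bus $0$.

The non-oscillating part of this function solves the new forced equations exactly. The residual (15) gains only an entry at bus $0$, of weighted size $O_N(m_0^{-1/2})$. The initial error $E(0)$ also grows by $O_N(m_0^{-1/2})$. For large $C_N$, Lemma 8 therefore still holds.

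In Step 1, the bound on $[K^{-1}]_{vv}$ gains at most $1/(m_0(\gamma^2+y^2))$. Thus $\Xi_{vv}\le2+1/(m_0\gamma)\le3$, and still $\mathcal N\le6$. Step 2 is unchanged.

Approximating (5) within a factor smaller than $(\ln N-2)/6$ therefore decides satisfiability. This applies both to estimating $\mathcal N^*$ and, by Step 2, to finding an allocation. Taking $N=\lfloor Q^{1/(4\alpha)}\rfloor$ proves the theorem. ∎

## IV. Case Study: A Grid with One Weakly Connected Bus

Consider $n$ buses, each tied only to an infinite bus, with $d_i=1$ and all buses critical. Bus 1 has susceptance $1$, and the others have susceptance $n$. Let $\underline m_i=1/2$ and $\overline m_i=m_{\rm bdg}=n$. The two designs can be compared by hand.

(a) The robust primary control design of [1] minimizes $\max_j1/m_j$ and so selects $m_i=1$ at every bus. By Theorem 2, this is optimal for the RoCoF. By (9) at $s=1$, its nadir is at least $1/3$.

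(b) In this network $\Xi_{jj}\le(m_jL_{jj})^{-1/2}$. The allocation with $m_1=(n+1)/2$ and $m_i=1/2$ elsewhere has $\Phi\le\sqrt{2/n}$. The minimizer of $\Phi$ therefore has nadir at most $\sqrt{2/n}$.

The white-noise design is worse by a factor of at least $\sqrt{n/18}$. It equalizes inertia regardless of the network, whereas the surge impedance directs inertia to the electrically weak bus.

## V. Conclusions

The worst-case nodal nadir of a heterogeneous passive grid is within a factor $\frac54+\frac2\pi\operatorname{arsinh}Q$ of an explicit convex function of the inertia. Unless P = NP, the best approximation ratio achievable in polynomial time for nadir-optimal placement is $\Theta(\ln Q)$. The robust $\mathcal H_2$ formulation of [1] attains this ratio once white noise is replaced by $1/f$ noise.

These results concern linearized, lossless networks. The upper bound in (7) holds for every pair of buses, but the approximation guarantee uses a common set of faulted and monitored buses with equal fault sizes. The hardness proof uses a proper subset of critical buses. Whether a constant factor is achievable when every bus is critical remains open.
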